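# Strong convergence of the multipliers in a time rescaled primal-dual dynamical system: a spectral criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time rescaled primal-dual system with vanishing damping for minimizing a smooth convex function subject to $Ax=b$ in Hilbert spaces. Its multiplier $\lambda(t)$ is known to converge weakly, while $A^*\lambda(t)$ converges in norm at a rate that improves with the rescaling. We determine the operators $A$ for which $\lambda(t)$ itself converges in norm for every objective function. This happens if and only if $A$ has closed range or an explicit series over the gaps in the spectrum of $(AA^*)^{1/2}$ diverges. The criterion is the same for every admissible rescaling. For singular values $\exp(-c^j)$, it holds exactly when $c\ge2$. Whenever it fails, we construct a problem whose primal trajectory converges strongly and whose multiplier does not. We also show that the primal and dual distances to a solution converge separately, and that the whole trajectory converges strongly, for every $A$, under a weak symmetry condition on the objective function.

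**Key Words.** Augmented Lagrangian, primal-dual dynamical system, vanishing damping, time rescaling, strong convergence, Lagrange multiplier, spectral gap

**AMS subject classification.** 37N40, 46N10, 65K10, 90C25

## 1 Introduction

### 1.1 Problem statement and motivation

We are concerned with the problem
$$\min f(x)\quad\text{subject to}\quad Ax=b,\tag{1.1}$$
under the hypotheses
$$\begin{cases}A:\mathcal X\to\mathcal Y\text{ is a bounded linear operator between real Hilbert spaces, and }b\in\mathcal Y;\\ f:\mathcal X\to\mathbb R\text{ is convex and has a Lipschitz continuous gradient};\\ \text{the set }\mathbb S\text{ of primal-dual solutions is nonempty.}\end{cases}\tag{1.2}$$

For unconstrained problems, Su, Boyd and Candès [16] modelled Nesterov's method by an inertial equation with damping $\alpha/t$. Attouch, Chbani, Peypouquet and Redont [1] proved that its trajectories converge weakly when $\alpha>3$, and Attouch, Chbani and Riahi [2] improved its rates through time rescaling. Primal-dual versions for (1.1) were studied by Zeng, Lei and Chen [17] and by Boţ and Nguyen [5].

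Hulett and Nguyen [13] analysed the primal-dual system with a rescaling function $\delta$, which is (2.1) below. They showed that its trajectories converge weakly to a point $(x_*,\lambda_*)\in\mathbb S$ and that
$$\|A^*(\lambda(t)-\lambda_*)\|=o\big(t^{-1/2}\delta(t)^{-1/4}\big)$$
[13, Theorems 4.7 and 4.9]. With suitable parameters, this rate is faster than any prescribed power of $1/t$.

Later work has weakened the hypotheses and improved the rates. In finite dimension, He, Huang, Xiao and Fang [12] obtained convergence for $\alpha\ge3$ without a Lipschitz gradient, and He and Fang [11] obtained the rate $o(1/t)$ for the stationarity residual when $\delta\equiv1$. In Hilbert spaces, Boţ and Schindler [6] proved weak convergence and $\|A^*(\lambda(t)-\lambda_*)\|=\mathcal O(1/t)$ for $\alpha\ge3$ and $\delta\equiv1$, also in the presence of noise.

In infinite dimension, these norm estimates see the multiplier only through $A^*$. We ask: *for which constraints can $A^*$ be dropped, and does a faster rescaling help?*

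The question has content when the range of $A$ is not closed, as for integral constraints. Strong convergence can fail for the gradient flow (Baillon [4]), the proximal point algorithm (Güler [10]) and FISTA [8]. Those examples concern unconstrained minimization and do not decide our question. For instance, the multiplier always converges strongly when $A=0$.

Theorem 2.1 gives a complete answer, which rests on the following mechanism. The component of $\lambda(t)-\lambda_*$ at a small singular value $\sigma$ cannot move appreciably before $t^2\delta(t)\approx\sigma^{-1}$, and it has died out once $t^2\delta(t)\approx\sigma^{-2}$. An error that persists must therefore be handed on to ever smaller singular values. Each handover across a spectral gap takes place in a limited time and dissipates a definite amount of energy. Strong convergence is forced exactly when these amounts have infinite sum. We know of no earlier criterion of this kind for a primal-dual method.

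### 1.2 Notations and a preliminary result

Let $\Sigma$ be the spectrum of $(AA^*)^{1/2}$, and let $P_\sigma$ be its spectral projection for $[0,\sigma]$. Then $P_0$ projects onto $\ker A^*$, and $P_\sigma v\to P_0v$ as $\sigma\downarrow0$. Moreover,
$$\|P_\sigma A\|\le\sigma,\qquad \|(I-P_\sigma)v\|\le\frac{\|A^*v\|}{\sigma'}\quad\text{if }\sigma<\sigma'\text{ and }\Sigma\cap(\sigma,\sigma')=\emptyset.\tag{1.3}$$
The range of $A$ is closed if and only if $\Sigma\setminus\{0\}$ does not accumulate at $0$. We write $\log^+=\max\{\log,0\}$.

We will use the following extension theorem of Azagra and Mudarra [3].

**Theorem 1.1.** *Let $\ell>0$, let $(x_i)_{i\in I}$ be any family of distinct points of a Hilbert space, and let the vectors $g_i$ and the numbers $f_i$ satisfy*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac1{2\ell}\|g_i-g_j\|^2\qquad\forall i,j\in I.$$
*Then there is a convex function $f$ on the whole space, with $\ell$-Lipschitz gradient, such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

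## 2 The primal-dual dynamical approach

### 2.1 Augmented Lagrangian formulation

Put $\mathcal L_\beta(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2$. A pair $(x_*,\lambda_*)$ belongs to $\mathbb S$ when $Ax_*=b$ and $\nabla f(x_*)+A^*\lambda_*=0$. The system of [13], posed for $t\ge t_0>0$, is
$$\begin{cases}\ddot x+\dfrac\alpha t\dot x+\delta(t)\nabla_x\mathcal L_\beta\big(x,\lambda+\theta t\dot\lambda\big)=0,\\[6pt] \ddot\lambda+\dfrac\alpha t\dot\lambda-\delta(t)\nabla_\lambda\mathcal L_\beta\big(x+\theta t\dot x,\lambda\big)=0.\end{cases}\tag{2.1}$$
Throughout, we impose the conditions under which weak convergence is proved in [13].

> **Assumption 1.** The function $\delta:[t_0,+\infty)\to(0,+\infty)$ is nondecreasing and of class $C^1$, and
> $$\alpha>3,\qquad\beta\ge0,\qquad\frac1{\alpha-1}<\theta<\frac12,\qquad\sup_{t\ge t_0}\frac{t\dot\delta(t)}{\delta(t)}<\frac1\theta-2.$$

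The vector field is globally Lipschitz in the state, uniformly on compact time intervals. Hence Cauchy data given at any time determine a unique solution on all of $[t_0,+\infty)$.

### 2.2 The system in logarithmic time

Let $s=\log t$ and $s_0=\log t_0$, and denote derivatives in $s$ by primes. Set
$$a:=\alpha-1,\qquad p:=1/\theta,\qquad\rho(s):=e^{2s}\delta(e^s),\qquad k:=\rho'/\rho,\qquad\kappa:=\sup k.$$
Assumption 1 gives $2\le k\le\kappa<p<a$. Thus, for $r\le s$,
$$e^{2(s-r)}\le\frac{\rho(s)}{\rho(r)}\le e^{\kappa(s-r)},\qquad\int_r^s\rho\le\frac{\rho(s)}2.\tag{2.2}$$

For $(x_*,\lambda_*)\in\mathbb S$, define
$$X(s):=x(e^s)-x_*,\quad\Lambda(s):=\lambda(e^s)-\lambda_*,\quad Z:=(X,\Lambda),\quad F(v):=\mathcal L_\beta(x_*+v,\lambda_*)-f(x_*).$$
With $g:=\nabla F(X)$, the system becomes
$$X''+aX'+\rho\big(g+A^*(\Lambda+\theta\Lambda')\big)=0,\qquad\Lambda''+a\Lambda'=\rho A(X+\theta X').\tag{2.3}$$
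The function $F$ is convex, $\min F=F(0)=0$, and $\nabla F$ is $L$-Lipschitz for some $L>0$. Therefore (see [15, Theorem 2.1.5])
$$\tfrac1{2L}\|g\|^2\le F(X)\le\langle g,X\rangle.\tag{2.4}$$

### 2.3 Associated spectral series

A *wide gap* is an interval $(\sigma_-,\sigma_+)$ that is disjoint from $\Sigma$, has both endpoints in $\Sigma$, and satisfies $0<\sigma_-\le\sigma_+^{3/2}$ and $\sigma_+\le\frac12$. Wide gaps can accumulate only at $0$. Define
$$\mathcal W(A):=\sum_{\text{wide gaps}}\frac1{1+\log^+(\sigma_-/\sigma_+^2)}\in[0,+\infty].$$

**Theorem 2.1.** *Fix $A$, and fix $\alpha,\beta,\theta,\delta$ as in Assumption 1. The following statements are equivalent:*

(i) *for all $f$ and $b$ satisfying (1.2) and every solution of (2.1), $\lambda(t)$ converges strongly as $t\to+\infty$;*

(ii) *$A$ has closed range or $\mathcal W(A)=+\infty$.*

The two implications are Theorems 4.1 and 5.5.

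## 3 Estimates along the trajectory

In Sections 3 and 4 we fix a solution of (2.1), on which the constants may depend.

### 3.1 The energy function

The first lemma repeats the energy estimate of [5, 13] in the present notation.

**Lemma 3.1.** *The functions $Z$, $Z'$ and $\rho F(X)$ are bounded, and $\rho\langle g,X\rangle+\|Z'\|^2\in L^1[s_0,+\infty)$.*

*Proof.* Let $\xi:=a\theta-1>0$ and $\mathcal E:=\theta^2\rho F(X)+\frac12\|Z+\theta Z'\|^2+\frac\xi2\|Z\|^2$. On differentiating, the terms of (2.3) that contain $A$ or $A^*$ cancel. By (2.4),
$$\mathcal E'=\theta^2k\rho F(X)-\theta\rho\langle g,X\rangle-\xi\theta\|Z'\|^2\le-\theta(1-\theta\kappa)\rho\langle g,X\rangle-\xi\theta\|Z'\|^2.$$
Integration gives both claims. ∎

**Lemma 3.2.** *The following statements hold:*

(i) *$\eta:=\rho AX-p\Lambda'$ belongs to $L^2$ and tends to $0$; in particular, $\rho AX\in L^2\cap L^\infty$;*

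(ii) *$\sqrt\rho\,A^*\Lambda\to0$, that is, $\|A^*(\lambda(t)-\lambda_*)\|=o\big(t^{-1}\delta(t)^{-1/2}\big)$.*

*Proof.* (i) The second equation of (2.3) gives
$$\eta'+(p-k)\eta=p(a-p+k)\Lambda'\in L^2,$$
and Lemma A.1(i) applies.

(ii) Put $U:=A^*\Lambda+pX'/\rho$. The first equation of (2.3) gives
$$U'+pU=-pg+p(p-a-k)X'/\rho.\tag{3.1}$$
Hence $(\sqrt\rho\,U)'+(p-k/2)\sqrt\rho\,U\in L^2$, by (2.4) and Lemma 3.1. Lemma A.1(i) yields $\sqrt\rho\,U\to0$, and $X'/\sqrt\rho\to0$ as well. ∎

The primal equation is also read as a linear equation for $A^*\Lambda$ in [6, 11, 12]. Part (ii), which squares the rate of [13], is the Hilbert space and rescaled form of the estimate in [11].

### 3.2 Separate limits and localization of the multiplier

It is known that $\|X\|^2+\|\Lambda\|^2$ has a limit [13, Lemma 4.4]. This leaves open a perpetual exchange of error between the two variables, which we now exclude.

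**Theorem 3.3.** *For every $(x_*,\lambda_*)\in\mathbb S$, both $\|x(t)-x_*\|$ and $\|\lambda(t)-\lambda_*\|$ have limits as $t\to+\infty$.*

*Proof.* Let $J:=\langle\Lambda,\rho AX\rangle$ and $W:=\rho F(X)+\frac12\|Z'\|^2$. Both functions are bounded, and $W\in L^1$. From (2.3),
$$\begin{aligned}W'&=k\rho F(X)-a\|Z'\|^2-\rho\langle\Lambda,AX'\rangle+\langle\Lambda',\rho AX\rangle,\\ J'&=kJ+\rho\langle\Lambda,AX'\rangle+\langle\Lambda',\rho AX\rangle.\end{aligned}$$
By Lemmas 3.1 and 3.2(i), the sum $H:=W+J$ satisfies
$$H'-kH=-(a+k/2)\|Z'\|^2+2\langle\Lambda',\rho AX\rangle\in L^1.$$
Since $H/\rho\to0$, integrating $(H/\rho)'$ over $[s,+\infty)$ and using (2.2) gives
$$|H(s)|\le\int_s^{+\infty}e^{-2(r-s)}\,|H'-kH|(r)\,dr.$$
Thus $H\in L^1$, and so $J\in L^1$.

Now put $\varphi_1:=\frac12\|X\|^2$ and $\varphi_2:=\frac12\|\Lambda\|^2$. Then
$$\begin{aligned}(\varphi_1'+a\varphi_1)'&=\|X'\|^2-\rho\langle g,X\rangle-J-\theta\langle\Lambda',\rho AX\rangle,\\ (\varphi_2'+a\varphi_2-\theta J)'&=\|\Lambda'\|^2+(1-\theta k)J-\theta\langle\Lambda',\rho AX\rangle.\end{aligned}$$
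Both right-hand sides are integrable. Lemma A.1(ii) shows that $\varphi_1$ has a limit. So does $\varphi_2$, because $\varphi_2'+a\varphi_2-\theta J=a\varphi_2-\theta\langle\Lambda,\eta\rangle$ and $\eta\to0$. ∎

Adding an element of $\ker A^*$ to $\lambda_*$ does not leave $\mathbb S$. Until the end of Section 4, we may therefore normalize $\lambda_*$ so that
$$N:=\Lambda'+a\Lambda\quad\text{satisfies}\quad P_0N(s_0)=0.$$

**Lemma 3.4.** *There is $C_1>0$ such that, for all $\sigma\ge0$ and $s\ge s_0$,*
$$\|P_\sigma\Lambda(s)\|\le C_1e^{-as}+\|P_\sigma N(s_0)\|+C_1\sigma\rho(s).\tag{3.2}$$
*Moreover, $\Lambda(s)\rightharpoonup0$.*

*Proof.* We have $N'=\rho A(X+\theta X')$, with $X+\theta X'$ bounded. By (1.3) and (2.2),
$$\|P_\sigma N(s)\|\le\|P_\sigma N(s_0)\|+C\sigma\rho(s).$$
Solving $\Lambda'+a\Lambda=N$ gives (3.2). In particular, $P_0\Lambda\to0$. Since also $A^*\Lambda\to0$, the only weak cluster point of the bounded curve $\Lambda$ is $0$. ∎

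## 4 Strong convergence of the trajectory

**Theorem 4.1.** *If $A$ has closed range or $\mathcal W(A)=+\infty$, then $\lambda(t)\to\lambda_*$ strongly.*

*Proof.* If the range is closed, then $\|(I-P_0)\Lambda\|\le C\|A^*\Lambda\|\to0$ by (1.3), and $P_0\Lambda\to0$ by (3.2).

In general, the limit $d:=\lim\|\Lambda(s)\|$ exists by Theorem 3.3. We assume $d>0$ and prove that $\mathcal W(A)<+\infty$. Fix $\vartheta\in(0,1)$ with $C_1\vartheta\le d/4$. To each wide gap close enough to $0$ we attach times $s_-<s_+$ by
$$\rho(s_-)=\vartheta/\sigma_-,\qquad\rho(s_+)=\max\{\sigma_-^{-1},\sigma_+^{-2}\}.$$
Write $P:=P_{\sigma_-}$. As $\sigma_+\to0$, (3.2) gives $\|P\Lambda(s_-)\|\le d/4+o(1)$. On the other hand, (1.3) and Lemma 3.2(ii) give
$$\|(I-P)\Lambda(s_+)\|\le\sqrt{\rho(s_+)}\,\|A^*\Lambda(s_+)\|=o(1),$$
so that $\|P\Lambda(s_+)\|=d+o(1)$. Hence $\|\Lambda(s_+)-\Lambda(s_-)\|\ge d/2$ for all but finitely many wide gaps. For these gaps, the Cauchy–Schwarz inequality and (2.2) yield
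$$\int_{s_-}^{s_+}\|\Lambda'\|^2\ge\frac{d^2}{4(s_+-s_-)}\ge\frac{d^2}{2\big(\log(1/\vartheta)+\log^+(\sigma_-/\sigma_+^2)\big)}.\tag{4.1}$$

We have $\rho(s_+)\le\sigma_-^{-4/3}$, whereas the time interval of any lower wide gap starts at a point where $\rho\ge\vartheta\sigma_-^{-3/2}$. After discarding finitely many gaps, the intervals $[s_-,s_+]$ are therefore disjoint. Summing (4.1) and using $\Lambda'\in L^2$ finishes the proof. ∎

A condition on $f$ can replace the condition on $A$. The use of symmetry goes back to Bruck's theorem on even functions [7]; see [1] for the case of vanishing damping.

**Theorem 4.2.** *Let $\mathcal D(v):=f(x_*+v)-f(x_*)-\langle\nabla f(x_*),v\rangle$. Suppose that on each bounded set $\mathcal D(-v)\le C\,\mathcal D(v)$ for some $C$. Then, whatever the operator $A$, the trajectory $(x(t),\lambda(t))$ converges strongly to an element of $\mathbb S$.*

*Proof.* The function $F=\mathcal D+\frac\beta2\|A\cdot\|^2$ inherits the hypothesis. The gradient inequality at $X(r)$, tested at $\pm X(s)$, gives
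$$|\langle g(r),X(s)\rangle|\le CF(X(s))+\langle g(r),X(r)\rangle\qquad\forall r,s\ge s_0.\tag{4.2}$$
Choose $T_n\uparrow+\infty$ along which the integrable function $\rho F(X)+\|Z'\|^2+\|\rho AX\|^2$ tends to $0$.

• *The primal variable.* Pair the first equation of (2.3) with $X(T_n)$ and integrate over $[T_m,T_n]$, where $m<n$. By (4.2) and (2.2),
$$\Big|\big\langle[X'+aX]_{T_m}^{T_n},X(T_n)\big\rangle\Big|\le C\rho(T_n)\big(F(X(T_n))+\|AX(T_n)\|\big)+\int_{T_m}^{+\infty}\rho\langle g,X\rangle.$$
Thus $\langle X(T_n)-X(T_m),X(T_n)\rangle\to0$ as $n>m\to+\infty$. Since $\|X\|$ has a limit, $(X(T_n))$ is a Cauchy sequence. Its limit $v$ satisfies $F(v)=0$ and $Av=0$, so $(x_*+v,\lambda_*)\in\mathbb S$. Theorem 3.3, applied to this pair, gives $x(t)\to x_*+v$.

• *The dual variable.* Solving (3.1), and using (2.2), $\kappa<p$ and Lemma A.1(i), we find
$$A^*\Lambda(T_n)=-p\int_{s_0}^{T_n}e^{-p(T_n-r)}g(r)\,dr+o\big(1/\rho(T_n)\big).$$
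By (4.2) and the same lemma, now applied to $\rho\langle g,X\rangle\in L^1$,
$$|\langle A^*\Lambda(T_n),X(s)\rangle|\le CF(X(s))+o\big(1/\rho(T_n)\big)\quad\text{uniformly in }s.$$
Integrating the second equation of (2.3) by parts gives
$$N(T_n)-N(T_m)=A\Big([\theta\rho X]_{T_m}^{T_n}+\int_{T_m}^{T_n}(1-\theta k)\rho X\Big).$$
Pair this identity with $\Lambda(T_n)$ and let $n\to+\infty$. Since $\Lambda(T_n)\rightharpoonup0$ and $\Lambda'(T_n)\to0$, we obtain
$$a\lim_{s\to+\infty}\|\Lambda(s)\|^2\le C\rho(T_m)F(X(T_m))+C\int_{T_m}^{+\infty}\rho F(X).$$
The right-hand side tends to $0$ as $m\to+\infty$. ∎

**Remark 4.3.** Theorem 4.2 applies to $f(x)=\phi(Bx)+\langle u,x\rangle$, where $B$ is a bounded linear operator and $\phi$ has a Lipschitz gradient and is strongly convex on bounded sets. Indeed, $\mathcal D(v)$ is then comparable to $\|Bv\|^2$ on bounded sets. This includes convex quadratic functions, smooth strongly convex functions and logistic losses.

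## 5 Multipliers that converge only weakly

In this section, the range of $A$ is not closed and $\mathcal W(A)<+\infty$. We first prescribe a trajectory and then recover $f$ from Theorem 1.1.

Two ideas are borrowed. Successive quarter turns in coordinate planes come from Baillon [4], and the strategy of prescribing an orbit and then extending appears in Genel and Lindenstrauss [9]. Here the turns must fit the spectrum of a given operator. They must also be produced indirectly, because $f$ acts only on the primal variable.

Extend $\rho$ to $\mathbb R$ by $\rho(s):=\rho(s_0)e^{k(s_0)(s-s_0)}$ for $s<s_0$, so that (2.2) remains valid. Fix $\nu\in(0,1)$ with $(1+\nu)\kappa<p$. From now on, the positive constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $\alpha,\beta,\theta,\kappa,\nu$. The number $\varepsilon>0$ is taken sufficiently small in terms of these.

### 5.1 The schedule and the curve

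**Lemma 5.1.** *There are $\sigma_1>\sigma_2>\cdots$ in $\Sigma\cap(0,\frac12]$, times $s_0<s_1<s_2<\cdots$ and durations $D_j>0$ such that*
$$\sigma_{j+2}\le\sigma_j/2,\qquad s_j+D_j\le s_{j+1},\qquad\sum_{j\ge1}D_j^{-1}\le\varepsilon^2,$$
*and, for all $j\ge1$,*
$$\big(\sigma_{j+1}\rho(s)\big)^{-1}\le e^{-D_j-|s-s_j|}\qquad\text{if }s\ge s_j,\tag{5.1}$$
$$\sigma_j^2\rho(s)\le e^{-D_j-|s-s_j|}\qquad\text{if }s\le s_j+D_j.\tag{5.2}$$

*Proof.* The set $\mathsf L:=\{l:e^{-l}\in\Sigma\}$ is closed and unbounded above. Start from a large $l_1\in\mathsf L$. If $\mathsf L\cap(l_j,\frac32l_j]$ is nonempty, let $l_{j+1}$ be its maximum. Otherwise, let $l_{j+1}$ be the first point of $\mathsf L$ after $l_j$. In both cases $l_{j+2}>\frac32l_j$. Put
$$\sigma_j:=e^{-l_j},\qquad d_j:=2l_j-l_{j+1}=\log(\sigma_{j+1}/\sigma_j^2)\le l_j.$$
In the first case $d_j\ge l_j/2$, and in the second $(\sigma_{j+1},\sigma_j)$ is a wide gap. Since $\mathcal W(A)<+\infty$, taking $l_1$ large makes all $d_j>1$ and $\sum d_j^{-1}$ as small as we wish.

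Define $D_j:=d_j/(4\kappa)$, and define $s_j$ by $\log\rho(s_j)=l_j+\frac12l_{j+1}$. Then
$$\log\frac{\rho(s_{j+1})}{\rho(s_j)}\ge\frac{l_{j+2}-l_j}2\ge\frac{l_j}4\ge\kappa D_j,$$
so $s_{j+1}-s_j\ge D_j$. Finally, $(\sigma_{j+1}\rho(s_j))^{-1}=\sigma_j^2\rho(s_j)=e^{-2\kappa D_j}$, and (2.2) gives (5.1) and (5.2). ∎

Errors will be measured by the weight
$$\chi(s):=\sum_{j\ge1}\frac1{D_j^2+(s-s_j)^2}.$$
It tends to $0$ as $s\to+\infty$ and satisfies, for every $\mu>0$ and every $j$,
$$\chi\le\varepsilon^4,\qquad|\chi'|\le\varepsilon^2\chi,\qquad\int_{\mathbb R}\chi\le\pi\varepsilon^2,\qquad e^{-\mu(D_j+|s-s_j|)}\le C_\mu\chi(s)^2.\tag{5.3}$$

Choose pairwise disjoint open intervals around the points $\sigma_j$, the $j$-th contained in $(\sigma_j/2,2\sigma_j)$. The corresponding spectral subspaces $\mathcal Y_j$ are nonzero and mutually orthogonal. Pick a unit vector $e_j\in\mathcal Y_j$, and let $\tilde e_j\in\mathcal Y_j$ solve $AA^*\tilde e_j=e_j$. Then
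$$\|\tilde e_j\|\le4\sigma_j^{-2},\qquad\|A^*v\|\le2\sigma_j\|v\|\quad\text{for }v\in\bigoplus_{i\ge j}\mathcal Y_i.\tag{5.4}$$

Let $\psi$ be the multiple of $\tau^6(1-\tau)^6$ whose integral over $[0,1]$ is $\pi/2$. Set $\omega(s):=D_j^{-1}\psi((s-s_j)/D_j)$ on each $[s_j,s_j+D_j]$, and $\omega:=0$ elsewhere. For $s\in[s_j,s_{j+1})$ with $j\ge1$, put $\phi:=\int_{s_j}^s\omega$ and
$$n(s):=\cos\phi\;e_j+\sin\phi\;e_{j+1},\qquad n^\perp(s):=-\sin\phi\;e_j+\cos\phi\;e_{j+1}.$$
For $s<s_1$, put $n:=e_1$ and $n^\perp:=e_2$. The multiplier will follow the $C^2$ curve
$$\Gamma:=qn,\qquad q(s):=\exp\Big(-\frac1\varepsilon\int_{-\infty}^s\chi\Big)\in[e^{-\pi\varepsilon},1].$$

For $s_1\le r\le s$ we have
$$\langle n(r),\Gamma(r)-\Gamma(s)\rangle\ge q(r)-q(s),\qquad\langle n^\perp(r),\Gamma(s)-\Gamma(r)\rangle\ge0.\tag{5.5}$$
The first inequality is immediate. For the second, let $r\in[s_j,s_{j+1})$. If $s<s_{j+1}$, then $\langle n^\perp(r),n(s)\rangle=\sin\int_r^s\omega\ge0$. Otherwise $n(s)$ is a nonnegative combination of vectors $e_i$ with $i\ge j+1$.

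Let $\Omega:=\omega+\chi^2$. On $[s_j,s_j+D_j]$ we have $\chi\ge1/(2D_j^2)$, and hence $\omega^2+|\omega'|\le C\chi$. On the same interval, $|\psi'|\le C\psi^{5/6}$ gives
$$|\omega'|\le CD_j^{-7/6}\Omega^{5/6}\le CD_j^{-1/2}\Omega\le C\varepsilon\Omega.$$
Together with the formulas
$$\Gamma'=-\varepsilon^{-1}q\chi\,n+q\omega\,n^\perp,\qquad\Gamma''=(q''-q\omega^2)n+(2q'\omega+q\omega')n^\perp,$$
these bounds yield
$$\frac\chi{2\varepsilon}\le\|\Gamma'\|\le C\varepsilon^2,\qquad\|\Gamma''\|\le C\chi,\qquad|\langle\Gamma'',n^\perp\rangle|+|\Omega'|\le C\varepsilon\Omega.\tag{5.6}$$

### 5.2 The trajectory

For functions on $\mathbb R$, define
$$\mathcal Mv(s):=p\int_{-\infty}^se^{-p(s-r)}v(r)\,dr,\qquad\mathcal Qv:=pv+(a-p)\mathcal Mv,\qquad\mathcal Kv:=-\rho\big(\mathcal M(\mathcal Qv/\rho)\big)'.$$
These operators solve the dual equation of (2.3) when $\Lambda+\theta\Lambda'=\Gamma$ is prescribed. A solution is $\Lambda=\mathcal M\Gamma$ and $AX=\mathcal M(\mathcal Q\Gamma'/\rho)$, for which $-\rho AX'=\mathcal K\Gamma'$.

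We have $\mathcal Kv=p\rho\,\mathcal M(\mathcal Qv/\rho)-p\mathcal Qv$. By (2.2), for bounded continuous $v$ this can be written as
$$\mathcal Kv(s)=K(s)v(s)+\int_{-\infty}^sG(s,r)\big(v(r)-v(s)\big)\,dr,\qquad|G(s,r)|\le Ce^{-(p-\kappa)(s-r)},\tag{5.7}$$
where $G$ is a scalar kernel and
$$K:=\mathcal K1=ap\big(\rho\,\mathcal M(1/\rho)-1\big)\in\Big[\frac{2ap}{p-2},\frac{\kappa ap}{p-\kappa}\Big].$$

**Lemma 5.2.** *On $[s_1,+\infty)$ we have $\mathcal K\Gamma'=K\Gamma'+\mathcal O(\chi)$. Moreover,*
$$\mathcal K\Gamma'=-\zeta_1n+\zeta_2n^\perp+\mathcal O(\chi^2)\qquad\text{with }\zeta_1\ge c\chi/\varepsilon\text{ and }\zeta_2\ge0.$$

*Proof.* Let $s\in[s_j,s_{j+1})$, $h\ge0$, $r=s-h$ and $\Delta:=\Gamma'(r)-\Gamma'(s)$. On $[r,s]$, each of $\chi$ and $\Omega$ varies by a factor of at most $e^{C\varepsilon h}$. For $w\in[r,s]$, it follows that
$$|\langle n(w),n^\perp(s)\rangle|\le\|n(w)-n(s)\|\le\Omega(s)he^{C\varepsilon h}.$$
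Integrating $\Gamma''$ and using (5.6), we obtain
$$\|\Delta\|\le C\chi(s)he^{C\varepsilon h},\qquad|\langle\Delta,n^\perp(s)\rangle|\le C\varepsilon\Omega(s)h(1+h)e^{C\varepsilon h}.$$

The component of $\Delta$ orthogonal to $e_j$ and $e_{j+1}$ vanishes if $r\ge s_j$. If $r<s_j$, then $\Omega(s_j)=\chi(s_j)^2$ implies $\omega\le\chi(s)^2e^{C\varepsilon h}$ on $[r,s_j]$. Since $n(s_j)=e_j$, that component has norm at most
$$|q'(r)|\,\|n(r)-e_j\|+\omega(r)\le\chi(s)^2(1+h)e^{C\varepsilon h}.$$

For small $\varepsilon$, these three bounds are integrable against the kernel in (5.7). The first gives the first claim, and shows that the component of $\mathcal K\Gamma'$ along $n$ is $-Kq\chi/\varepsilon+\mathcal O(\chi)$. By the second, the component along $n^\perp$ is $Kq\omega+\mathcal O(\varepsilon\Omega)\ge-C\chi^2$. By the third, the remaining component is $\mathcal O(\chi^2)$. ∎

Since $\delta$ is only of class $C^1$, the explicit solution above lacks one derivative that we need. Lemma A.2 supplies a smoothed version. Apply it to $\gamma=\langle\Gamma,e_j\rangle$ and $\sigma=\sigma_j$, with $\bar s=s_1$ for $j=1$ and $\bar s=s_{j-1}$ for $j\ge2$. Its hypotheses hold by (5.1) and (5.6). Call the resulting functions $\lambda_j,y_j$. For $j\ge2$, extend them by zero to $s\le s_{j-1}$, where $\gamma$ vanishes.

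On $[s_1,+\infty)$, define
$$\Lambda:=\sum_j\lambda_je_j,\qquad X:=\sum_jy_jA^*\tilde e_j,\qquad\zeta:=-\rho AX',$$
$$m:=\Lambda+\theta\Lambda'+\beta AX+\frac1\rho\sum_j(y_j''+ay_j')\tilde e_j,\qquad\hat g:=-A^*m.$$
The sums are locally finite, $m$ is of class $C^1$, and $AX=\sum_jy_je_j$. By construction,
$$X''+aX'+\rho\big(\hat g+\beta A^*AX+A^*(\Lambda+\theta\Lambda')\big)=0,\qquad\Lambda''+a\Lambda'=\rho A(X+\theta X').\tag{5.8}$$
It remains to realize $\hat g$ as the gradient of a convex function along $X$.

Put $E:=m-\Gamma$. For $r\in[s_j,s_{j+1})$, let $\Pi_r$ be the projection onto $\mathcal Y_1\oplus\dots\oplus\mathcal Y_{j+1}$. Its range contains $\zeta(r)$ and $E'(r)$.

**Lemma 5.3.** *For $w\ge r\ge s_1$,*
$$\|X(r)\|+\|\Lambda(r)-\mathcal M\Gamma(r)\|+\|\zeta(r)-\mathcal K\Gamma'(r)\|\le C\chi(r)^2,\tag{5.9}$$
$$\|\Pi_rE'(w)\|\le C\chi(r)^2e^{-2\nu(w-r)},\tag{5.10}$$
$$\|\hat g(w)\|+\|\hat g'(w)\|\le C\chi(r)\rho(r)^{-1/2}.\tag{5.11}$$
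*In particular, Lemma 5.2 holds with $\zeta$ in place of $\mathcal K\Gamma'$.*

*Proof.* Let $E_i$ be the component of $E$ in $\mathcal Y_i$. On its support we have $\sigma_i\rho\ge1$. Since $\mathcal M\gamma+\theta(\mathcal M\gamma)'=\gamma$, Lemma A.2 and (5.4) give
$$\|E_i\|+\|E_i'\|+\|y_iA^*\tilde e_i\|\le C(\sigma_i\rho)^{-1}.$$
For $r\in[s_j,s_{j+1})$, the inequality $\sigma_{i+2}\le\sigma_i/2$, together with (2.2), (5.1) and (5.3), yields
$$\sum_{i\le j+1}(\sigma_i\rho(w))^{-\nu}\le C(\sigma_{j+1}\rho(r))^{-\nu}e^{-2\nu(w-r)}\le C\chi(r)^2e^{-2\nu(w-r)}.$$
These bounds and Lemma A.2 prove (5.9) and (5.10).

For (5.11), let $j$ now be the least index with $r\le s_j+D_j$. Then $\Gamma(w)$ and $\Gamma'(w)$ lie in $\bigoplus_{i\ge j}\mathcal Y_i$. By (5.2)–(5.4),
$$\|A^*\Gamma(w)\|+\|A^*\Gamma'(w)\|\le C\sigma_j\le C\chi(r)\rho(r)^{-1/2}.$$
On the support of $E_i$ we also have $\|A^*E_i\|+\|A^*E_i'\|\le C/\rho\le C\sigma_i^{1/4}\rho^{-3/4}$. At time $w$, the sum over $i$ is therefore at most $C\rho(r)^{-3/4}$. Finally, $\rho(r)^{-1/4}\le C\chi(r)$ by (5.3) and the case $j=1$ of (5.1). ∎

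### 5.3 The objective function

Define $f_s:=\int_{s_1}^s\langle\hat g,X'\rangle$, and note that $\langle\hat g(r),X'(u)\rangle=\langle m(r),\zeta(u)\rangle/\rho(u)$. For $s_1\le r<s$, the two expressions in Theorem 1.1 are
$$I_1:=f_s-f_r-\langle\hat g(r),X(s)-X(r)\rangle=\int_r^s\frac{\langle m(u)-m(r),\zeta(u)\rangle}{\rho(u)}\,du,$$
$$I_2:=f_r-f_s-\langle\hat g(s),X(r)-X(s)\rangle=\int_r^s\frac{\langle m(s)-m(u),\zeta(u)\rangle}{\rho(u)}\,du.$$

**Proposition 5.4.** *With $\Theta:=\chi(r)^2\min\{1,s-r\}^2/\rho(r)$, we have*
$$\min\{I_1,I_2\}\ge c\,\varepsilon^{-2}\Theta\qquad\text{and}\qquad\|\hat g(s)-\hat g(r)\|^2\le C\Theta.$$

*Proof.* The second inequality follows from (5.11). We treat the two integrals separately.

• *The integral $I_1$.* Put $V:=\Gamma'(r)$. By (5.6), $\|\Gamma''\|+\chi\le C\varepsilon\|\Gamma'\|$. Also, $m'=\Gamma'+\mathcal O(\chi^2)$ by (5.10), and $\zeta=K\Gamma'+\mathcal O(\chi)$. For $r\le w\le u=r+h$, Grönwall's inequality therefore gives
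$$\|m'(w)-V\|+\|\zeta(u)-K(u)V\|\le C\varepsilon e^{h/2}\|V\|.$$
Consequently $\langle m'(w),\zeta(u)\rangle\ge(c-C\varepsilon e^h)\|V\|^2$. Integrating in $w$ and $u$ and using (2.2), we get
$$I_1\ge\frac{\|V\|^2}{\rho(r)}\int_0^{s-r}h\big(ce^{-\kappa h}-C\varepsilon e^{-h}\big)\,dh.$$
The integrals of $he^{-\kappa h}$ and $he^{-h}$ over $[0,s-r]$ are both comparable to $\min\{1,s-r\}^2$. Since $\|V\|\ge\chi(r)/(2\varepsilon)$, the claim follows for small $\varepsilon$.

• *The integral $I_2$.* Let $r\le u<s$ and $d:=\min\{1,s-u\}$. We have
$$\|\Gamma(s)-\Gamma(u)\|\le2d,\qquad q(u)-q(s)\ge c\,\varepsilon^{-1}\chi(u)d.$$
The decomposition of $\zeta(u)$ from Lemmas 5.2 and 5.3, combined with (5.5), gives
$$\langle\Gamma(s)-\Gamma(u),\zeta(u)\rangle\ge(c\,\varepsilon^{-2}-C)\chi(u)^2d.$$
Since $\zeta(u)=\Pi_u\zeta(u)$ and $\|\zeta(u)\|\le C$, (5.10) gives
$$|\langle E(s)-E(u),\zeta(u)\rangle|\le C\chi(u)^2d.$$
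For small $\varepsilon$, the integrand of $I_2$ is thus at least $c\,\varepsilon^{-2}\chi(u)^2d/\rho(u)$. Keeping only the range $r\le u\le r+\frac12\min\{1,s-r\}$ proves the claim. ∎

**Theorem 5.5.** *Suppose that the range of $A$ is not closed and $\mathcal W(A)<+\infty$. Let $b=0$ and $\ell>0$. There are a convex function $f$ with $\ell$-Lipschitz gradient, for which $(0,0)\in\mathbb S$, and a solution of (2.1) such that*
$$\|x(t)\|\to0,\qquad\lambda(t)\rightharpoonup0,\qquad\lim_{t\to+\infty}\|\lambda(t)\|\ge\tfrac12.$$

*Proof.* For $\varepsilon$ small enough, now also in terms of $\ell$, Proposition 5.4 gives
$$\min\{I_1,I_2\}\ge\tfrac1{2\ell}\|\hat g(s)-\hat g(r)\|^2\qquad\text{for all }s>r\ge s_1.$$
The curve $X$ is injective, because $\langle\hat g(s)-\hat g(r),X(s)-X(r)\rangle=I_1+I_2>0$. Theorem 1.1 therefore provides $f$ with $\nabla f(X(s))=\hat g(s)$ for all $s\ge s_1$. By (5.9) and (5.11), $X\to0$ and $\hat g\to0$. Hence $\nabla f(0)=0$ and $(0,0)\in\mathbb S$.

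By (5.8), $(x,\lambda)(t):=(X,\Lambda)(\log t)$ solves (2.1) for $t\ge e^{s_1}$, and it extends to a solution on $[t_0,+\infty)$. The curve $\Lambda$ is bounded, lies in $(\ker A^*)^\perp$, and satisfies $A^*\Lambda\to0$ by Lemma 3.2. Thus $\Lambda\rightharpoonup0$.

Finally, $\|\mathcal M\Gamma-\Gamma\|\le\theta\sup\|\Gamma'\|\le C\varepsilon^2$. So (5.9) gives $\|\Lambda\|\ge e^{-\pi\varepsilon}-C\varepsilon^2\ge\frac12$ on $[s_1,+\infty)$, and the limit exists by Theorem 3.3. ∎

This completes the proof of Theorem 2.1.

**Remark 5.6.** The counterexample exists for every $\delta$ allowed by Assumption 1. Taking $\delta(t)=t^n$ with $n+2<1/\theta<\alpha-1$ and $n$ large, the objective error, the feasibility measure and the stationarity residual all decay faster than any prescribed power of $1/t$, by [13]. The multiplier nevertheless stays at a positive distance from the set of dual solutions. Our arguments use the strict inequalities in Assumption 1 and do not cover the critical case $\alpha=3$.

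## 6 Examples

Let $A$ be compact and of infinite rank, with distinct singular values $\sigma_1>\sigma_2>\cdots$.

**Example 6.1.** Suppose that $\sigma_{j+1}\ge\sigma_j^c$ for some $c<2$ and all large $j$. The term of a wide gap near $0$ is then at most $1/((2-c)\log(1/\sigma_+))$. Since $\log(1/\sigma_+)$ grows at least geometrically along wide gaps, $\mathcal W(A)<+\infty$.

This covers polynomial and exponential decay, and hence the standard compact operators of inverse problems [14]. One instance is $(Ax)(\tau)=\int_0^\tau x$ on $L^2(0,1)$. This operator is injective with dense range, so the problem in Theorem 5.5 even has a unique primal-dual solution.

**Example 6.2.** Let $\sigma_j=\exp(-c^j)$ with $c>1$. For $c<2$, Example 6.1 applies. For $c\ge2$, every gap contributes $1$ to $\mathcal W(A)$. The multipliers therefore converge strongly for every objective function exactly when $c\ge2$. Thus a faster decay of the singular values can restore strong convergence.

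**Example 6.3.** Let $\sigma_j=\exp(-2^j-j^\mu)$ with $\mu>0$. All gaps near $0$ are wide, and $\log(\sigma_{j+1}/\sigma_j^2)\sim j^\mu$. Strong convergence holds for every objective function exactly when $\mu\le1$. So the series in Theorem 2.1 cannot be replaced by a condition on $\lim\log\sigma_{j+1}/\log\sigma_j$, which equals $2$ for every $\mu$.

## A Appendix

The first lemma lists consequences of the variation of constants formula.

**Lemma A.1.** *Let $v'+\gamma v=u$ on $[\bar s,+\infty)$, where $u$ is continuous with values in a Hilbert space and $\gamma$ is a continuous real function with $\gamma\ge\gamma_0>0$. Then*
$$\|v(s)\|\le e^{-\gamma_0(s-\bar s)}\|v(\bar s)\|+\int_{\bar s}^se^{-\gamma_0(s-r)}\|u(r)\|\,dr.$$

(i) *If $u$ belongs to $L^1$ or $L^2$, the right-hand side belongs to the same space and tends to $0$.*

(ii) *If $\gamma$ is constant and $u$ has a limit, then $v$ has a limit.*

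(iii) *Suppose that $\gamma$ is constant, $0<\mu\kappa<\gamma$, $\|u\|\le B\rho^{-\mu}$ and $\|v(\bar s)\|\le B\rho(\bar s)^{-\mu}$. Then $\|v\|+\|v'\|\le CB\rho^{-\mu}$, where $C$ depends only on $\gamma$ and $\mu\kappa$.*

*Proof.* Part (i) follows from Young's convolution inequality and from splitting the integral at $(s+\bar s)/2$. For (ii), apply the estimate to $v-\gamma^{-1}\lim u$. For (iii), insert $\rho(r)^{-\mu}\le\rho(s)^{-\mu}e^{\mu\kappa(s-r)}$. ∎

The second lemma is the smoothing step of Section 5.2, whose notation it uses.

**Lemma A.2.** *Let $\gamma\in C^2(\mathbb R)$ satisfy $|\gamma|,|\gamma'|,|\gamma''|\le1$. Let $\sigma\in(0,1)$ and $\bar s\in\mathbb R$ satisfy $\sigma\rho(\bar s)\ge2\kappa$. Then there are real functions $\lambda,y\in C^3[\bar s,+\infty)$ with $\lambda''+a\lambda'=\rho(y+\theta y')$ such that*
$$\big|(\lambda-\mathcal M\gamma)^{(i)}\big|\le\frac C{\sigma\rho}\quad\text{and}\quad|y^{(i)}|\le\frac C\rho\qquad(i=0,1,2),$$
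$$|y'''|\le C\sigma,\qquad|\rho y'+\mathcal K\gamma'|\le C(\sigma\rho)^{-\nu}.$$
*If $\gamma=0$ on $(-\infty,\bar s]$, the extensions of $\lambda$ and $y$ by zero are of class $C^3$ on $\mathbb R$.*

*Proof.* The function $R(s):=\int_{-\infty}^s\rho$ is a $C^2$ diffeomorphism from $\mathbb R$ onto $(0,+\infty)$, and $\rho/\kappa\le R\le\rho/2$. Define $\Phi_0\in C^2(0,+\infty)$ by $\Phi_0(R)=\mathcal Q\gamma$. Then
$$\Phi_0'(R)=\frac{\mathcal Q\gamma'}\rho,\qquad\Phi_0''(R)=\frac{\mathcal Q\gamma''-k\mathcal Q\gamma'}{\rho^2},$$
so $|\Phi_0'(\tau)|\le C/\tau$ and $|\Phi_0''(\tau)|\le C/\tau^2$. The functions $\lambda^0:=\mathcal M\gamma$ and $y^0:=\mathcal M(\mathcal Q\gamma'/\rho)$ satisfy
$$(\lambda^0)'+a\lambda^0=\Phi_0(R),\qquad y^0+\theta(y^0)'=\Phi_0'(R),\qquad|y^0|\le C/\rho,\qquad-\rho(y^0)'=\mathcal K\gamma'.$$

For $\tau>1/\sigma$, let $\Phi(\tau):=\sigma\int_{\tau-1/\sigma}^\tau\Phi_0$, which is of class $C^3$. When $\tau=R(s)$ with $s\ge\bar s$, the interval of integration lies in $[\tau/2,\tau]$. At these points,
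$$|\Phi-\Phi_0|\le\frac C{\sigma\rho},\quad|\Phi'-\Phi_0'|\le\frac C{\sigma\rho^2},\quad|\Phi'|\le\frac C\rho,\quad|\Phi''|\le\frac C{\rho^2},\quad|\Phi'''|\le\frac{C\sigma}{\rho^2}.$$
Define $\lambda$ and $y$ by
$$\lambda'+a\lambda=\Phi(R),\qquad y+\theta y'=\Phi'(R),\qquad\lambda(\bar s)=\lambda^0(\bar s),\qquad y(\bar s)=y^0(\bar s).$$
Both are of class $C^3$, and differentiating the first equation gives $\lambda''+a\lambda'=\rho(y+\theta y')$. The estimates follow from Lemma A.1(iii) and from differentiating the defining equations:

- The function $(\Phi-\Phi_0)(R)$ and its derivative in $s$ are $\mathcal O(1/(\sigma\rho))$. Since $\kappa<a$, this gives the bounds on $\lambda-\lambda^0$.
- The function $\Phi'(R)$ and its first derivative in $s$ are $\mathcal O(1/\rho)$, and its second derivative is $\mathcal O(\sigma)$. Since $\kappa<p$, this gives the bounds on $y$.
- We have $|(\Phi'-\Phi_0')(R)|\le C\sigma^{-\nu}\rho^{-1-\nu}$. Since $(1+\nu)\kappa<p$, it follows that $|(y-y^0)'|\le C\sigma^{-\nu}\rho^{-1-\nu}$, which is the last estimate.

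If $\gamma=0$ on $(-\infty,\bar s]$, then the initial values are zero and $\Phi$ vanishes on $(1/\sigma,R(\bar s)]$. The right-hand sides $\Phi(R)$ and $\Phi'(R)$ therefore extend by zero to $C^2$ functions on $\mathbb R$, which proves the final statement. ∎
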